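# TRANSPORT INEQUALITIES FOR DENOISING PAPANGELOU SCORE MATCHING AT EVERY INTERACTION STRENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model of a large tissue makes a small error at every cell. Its total error therefore grows with the tissue, and total variation guarantees become empty. The useful question is whether a small training error per cell implies a small generation error per cell. Standard routes to such a bound need mixing or contraction, which can fail when cell types separate into compartments. We prove the bound for every attractive point process with bounded Papangelou intensity, whatever the range, order and strength of its interactions. Let $N$ be the reference cell count, $w$ the transport distance per cell between data and model, and $\mathcal R$ the excess noisy pseudolikelihood per cell under an explicit time weight. Then

$$w\lesssim\sqrt{\mathcal R\log N}+1/N\qquad\text{and}\qquad \mathcal R\lesssim w\log N .$$

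The data law need not be attractive, so denoising Papangelou score matching is an agnostic learner in transport distance. The logarithm under the square root is necessary up to a factor $(\log\log N)^2$. The first inequality fails for nonattractive models, and it fails with the exact likelihood in place of $\mathcal R$. The proof shows that, given a corrupted copy of an attractive process, every Lipschitz statistic concentrates, even at a phase transition. It also gives a transport inequality for all totally positive laws on $[0,1]^n$ under Gaussian noise.

## 1 INTRODUCTION

Cell types in a tissue often segregate, and the resulting compartments are much larger than the range over which cells interact. A generative model should reproduce both the local arrangement of cells and the frequencies of these large structures. Denoising Papangelou score matching (DPSM; Anonymous, 2026) approaches this task by fitting insertion fields along a thinning–superposition path. In the experiments of that work, the path recovers compartments that direct MCMC misses.

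The existing guarantee bounds total variation by the square root of the total field error, plus endpoint terms. For $N$ cells it is informative only when the error per cell is below $1/N$, a level that a misspecified model will rarely reach. Yet generated tissues are judged by statistics such as neighbor frequencies, which tolerate a small fraction of wrong cells. The natural criterion is a transport distance: the number of insertions and removals needed to turn a generated configuration into a real one.

Relative entropy per cell controls this distance for Poisson processes and weakly interacting Gibbs processes. It stops doing so when phases coexist. A model can put half of its mass on a wrong phase and lose only $\log 2$ in total likelihood.

Here we show that the corruption path restores this control for attractive models. These include two-type Widom–Rowlinson and cross-type Strauss processes at every activity. Phases of an attractive process can be told apart by counting cells, and counts can be estimated after heavy corruption. A wrong phase must therefore produce a visible error per cell at some noise level. Our contributions are:

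- **Concentration after corruption.** Given a corrupted copy of an attractive process, every Lipschitz statistic obeys a Bernstein inequality. No mixing condition is needed (Theorem 1).
- **Equivalence of field error and transport error.** With an explicit time weight, the DPSM objective and the transport distance control each other up to a square root and logarithms (Theorem 2). This gives agnostic learning from a number of tissues polylogarithmic in $N$ (Corollary 3).
- **Sharpness and applications.** The logarithm, attractiveness of the model, and the reweighting of time are each needed. We also show that a sparse seed lets a tissue be completed in independent tiles, and we extend the inequality to Gaussian diffusion.

## 2 RELATED WORK

**Transport and concentration.** Marton (1996) bounded Hamming transport by relative entropy, and Bobkov & Götze (1999) showed that such bounds are equivalent to Gaussian concentration. Versions for Poisson and weakly interacting Gibbs processes are due to Ma et al. (2011); see also Gozlan et al. (2021a). For lattice systems, Gaussian concentration rules out phase coexistence (Chazottes & Redig, 2022). Austin (2018) decomposes general measures into concentrated pieces. For attractive laws, our Theorem 1 shows that conditioning on one corrupted copy suffices, with an explicit rate.

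**Positive dependence and posterior variance.** Newman (1980) compared Lipschitz and linear statistics of associated variables. We use an exponential comparison derived from the four functions theorem of Ahlswede & Daykin (1978). It follows the way Maurey (1991) derives concentration from the Prékopa–Leindler inequality; Gozlan et al. (2021b) develop the analogy between these two inequalities. Continuum correlation inequalities appear in Georgii & Küneth (1997). Eldan (2020) bounded the average covariance left after stochastic localization, and El Alaoui & Montanari (2022) explained this bound by comparison with a linear estimator. We combine these ideas and chain the resulting estimate across noise levels.

**Error propagation in score-based models.** Wasserstein bounds have been obtained from Lipschitz scores (Kwon et al., 2022) and from log-Sobolev inequalities or reflection couplings (Dupuis et al., 2026). Giapitzakis et al. (2026) obtain dimension-independent guarantees under a Poincaré inequality, and for selected statistics under weaker conditions. Xi (2026) controls local marginals uniformly in system size, under assumptions that include a bound on the error along generated trajectories. Koehler et al. (2023) relate the efficiency of clean score matching to isoperimetry, and Qin & Risteski (2024) show that annealing helps for mixtures. Our Theorem 2 covers all Lipschitz statistics, uses the error measured on corrupted data, and allows arbitrarily many modes and arbitrarily slow mixing. We know of no earlier bound with these properties for attractive laws.

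## 3 PRELIMINARIES

Let $E$ be the product of a bounded Borel window in $\mathbb R^d$ and a finite mark space. Let $\nu$ be a diffuse measure on $E$ with $3\le N:=\nu(E)<\infty$, and let $\Pi_\nu$ be its Poisson law. Configurations are finite subsets of $E$, and densities are taken relative to $\Pi_\nu$. Fix $\Lambda\ge1$. Constants $c,C>0$ depend only on $\Lambda$.

### 3.1 STABLE LAWS AND TRANSPORT DISTANCE

A law is *stable* if it has a density satisfying $p(X\cup\{u\})\le\Lambda p(X)$ for all $X,u$. By the Mecke formula, the $k$th factorial moment of $|X|$ is then at most $(\Lambda N)^k$. Hence all moments of $|X|$ are bounded by those of a $\mathrm{Poisson}(\Lambda N)$ variable, and

$$\mathbb E\,z^{|X|}\le e^{\Lambda N(z-1)},\qquad z\ge1.\tag{1}$$

A measurable statistic $F$ is *Lipschitz* if $|F(X)-F(X')|\le|X\triangle X'|$. Define

$$\mathcal W(P,Q)=\inf_{X\sim P,\,X'\sim Q}\mathbb E|X\triangle X'|=\sup_F(\mathbb E_PF-\mathbb E_QF),\qquad w(P,Q)=\frac{\mathcal W(P,Q)}{N}.\tag{2}$$

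The infimum is over couplings and the supremum is over bounded Lipschitz statistics. Their equality is Kantorovich–Rubinstein duality for a lower semicontinuous metric (Villani, 2003, Theorem 1.14). For stable laws, $w\le2\Lambda$.

### 3.2 ATTRACTIVE LAWS

Assign a sign $s(u)\in\{+1,-1\}$ to each mark; all signs may be equal. Write $X^\pm$ for the points of each sign, and set

$$X\vee Y=(X^+\cup Y^+)\cup(X^-\cap Y^-),\qquad X\wedge Y=(X^+\cap Y^+)\cup(X^-\cup Y^-).$$

The signed count $S(X)=\sum_{u\in X}s(u)$ satisfies

$$S(X\vee Y)-S(X\wedge Y)=|X\triangle Y|.\tag{3}$$

A law is *attractive* if it has a stable density $q$ with

$$q(X\vee Y)\,q(X\wedge Y)\ge q(X)\,q(Y)\qquad\text{for all }X,Y.\tag{4}$$

For positive densities, this says that adding a cell never lowers the insertion intensity of its own sign and never raises that of the other sign.

One family of examples, stable with $\Lambda=1$, is

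$$q(X)\propto\prod_{u\in X}\beta(u)\prod_{u\in X^+,\,v\in X^-}\gamma(u,v),\qquad 0\le\beta,\gamma\le1.\tag{5}$$

It contains the Widom–Rowlinson model, whose two types separate at high activity (Ruelle, 1971). Other examples are attractive area-interaction processes, bounded mixed Poisson processes, and Cox processes driven by ferromagnetic Ising fields. The tissue compartment dataset of Anonymous (2026, Appendix I.4) is of the last kind.

### 3.3 CORRUPTION AND FIELD ERROR

The DPSM corruption is the Markov process with transitions

$$X_t=\mathrm{Thin}_{a_t}(X_0)\cup Z_t,\qquad a_t=e^{-t},\qquad Z_t\sim\Pi_{(1-a_t)\nu}.$$

For a stable law $P$, write $P_t$ for its corrupted marginal and $p_t$ for the density of $P_t$. Its normalized Papangelou field is $r_t^P(u;X)=p_t(X\cup\{u\})/p_t(X)$. With $D(x\|y)=x\log(x/y)-x+y$, the field error of a model $Q$ on data $P$ is

$$\mathcal E_t=\mathbb E_{P_t}\int_E D\big(r^P_t(u;X)\,\|\,r^Q_t(u;X)\big)\,\nu(\mathrm du).$$

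The noisy negative pseudolikelihood is

$$\ell^Q_t(Y)=\int_E\big(r^Q_t(u;Y)-1\big)\nu(\mathrm du)-\sum_{z\in Y}\log r^Q_t(z;Y\setminus\{z\}).$$

The Georgii–Nguyen–Zessin (GNZ) identity gives (Anonymous, 2026, Theorem 1)

$$\mathbb E_{P_t}\ell^Q_t-\mathbb E_{P_t}\ell^P_t=\mathcal E_t.\tag{6}$$

## 4 TRANSPORT ALONG THE CORRUPTION PATH

We first show that a corrupted copy determines every Lipschitz statistic up to a controlled error. Summing these errors over noise levels gives the main theorem.

### 4.1 CONCENTRATION GIVEN A CORRUPTED CONFIGURATION

**Theorem 1 (Concentration after corruption).** *Let $X$ have an attractive law. Let $Y=\mathrm{Thin}_a(X)\cup Z$ with independent $Z\sim\Pi_{b\nu}$, where $0<a\le1$ and $b\ge0$. For every Lipschitz $F$ and $|\theta|\le a/2$,*

$$\mathbb E\exp\big(\theta\{F(X)-\mathbb E[F(X)\mid Y]\}\big)\le\exp\Big(4N\,\frac{\Lambda a(1-a)+b}{a^2}\,\theta^2\Big).$$

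Without conditioning, $F$ can fluctuate on the scale $N$. Once a fraction $a$ of the cells is seen without added noise, the fluctuation is at most of order $\sqrt{N/a}$. Appendix A gives the proof.

### 4.2 LEARNING FROM CORRUPTED CONFIGURATIONS

Set $\varepsilon=1/N$, $T=2\log N$ and $\omega(t)=\min\{e^{2t},N\}$. Define the *risk per cell*

$$\mathcal R(P,Q)=\frac1N\int_\varepsilon^T\omega(t)\,\mathcal E_t\,\mathrm dt.$$

By (6), minimizing $\mathcal R$ is DPSM with time density proportional to $\omega$. Corrupted fields differ from $1$ by $O(e^{-t})$, so this weight puts all noise levels up to $\tfrac12\log N$ on the same scale.

**Theorem 2 (Field error and transport error).** *If $P$ is stable and $Q$ is attractive, then*

$$w(P,Q)\le C\sqrt{\mathcal R(P,Q)\log N}+\frac CN,\qquad\qquad \mathcal R(P,Q)\le C\,w(P,Q)\log N.$$

Thus a risk per cell of $o(1/\log N)$ gives a coupling of data and model in which only $o(N)$ cells differ on average. The theorem also applies to the fitted model when no candidate is correct.

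**Corollary 3 (Agnostic learning).** *Let $X^1,\dots,X^m$ be independent samples from a stable law $P$, and let $\mathcal Q$ be a finite family of attractive laws. Let $\widehat Q\in\mathcal Q$ minimize*

$$\sum_{i=1}^m\int_\varepsilon^T\omega(t)\,\mathbb E\big[\ell^Q_t(X_t)\mid X_0=X^i\big]\,\mathrm dt.$$

*With probability at least $1-\delta$,*

$$w(P,\widehat Q)\le C\log N\left(\min_{Q\in\mathcal Q}w(P,Q)+\sqrt{\frac{\log(2|\mathcal Q|/\delta)}{m}}\right)^{1/2}+\frac CN.$$

### 4.3 REVERSE GENERATION

Theorem 2 concerns the exact corrupted fields of $Q$. The next result allows those fields to be replaced by any approximation, provided its error is measured along the generated trajectories.

**Theorem 4 (Approximate reversal).** *Let $(X_t)$ be the corruption of an attractive law $Q$, and let $(Y_t)_{t\in[\varepsilon,T]}$ be any configuration-valued process. Suppose that $\eta\le1$ and*

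$$\mathrm{KL}\big(\mathrm{Law}(Y_s)_{s\in[t,T]}\,\big\|\,\mathrm{Law}(X_s)_{s\in[t,T]}\big)\le\frac{\eta N}{\omega(t)}\qquad\text{for all }t\in[\varepsilon,T].$$

*Then $w(\mathrm{Law}(Y_\varepsilon),Q)\le C\sqrt\eta\,\log N+C/N$.*

For the DPSM sampler started from $\Pi_\nu$, this entropy is the expected integrated divergence of the insertion and removal rates, plus $\mathrm{KL}(\Pi_\nu\|Q_T)\le CN^{-3}$. Appendix B proves Theorem 2, Corollary 3 and Theorem 4.

## 5 RESULTS ON SHARPNESS AND APPLICATIONS

We test the main theorem on three constructions and then give two applications. The proofs are in Appendices C and D.

### 5.1 ERRORS ACCUMULATE ACROSS SPATIAL SCALES

**Theorem 5 (The logarithm is necessary).** *For arbitrarily large $N$ there are attractive laws $P,Q$, with $\Lambda=1$, such that*

$$w(P,Q)\ge\frac1{2000},\qquad \mathcal R(P,Q)\le C\,\frac{(\log\log N)^2}{\log N}.$$

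The example has nested compartments and makes a small error at each scale. The second inequality of Theorem 2 is sharp as well. For $P=\Pi_\nu$ and $Q$ obtained by halving the intensity on a subset, $\mathcal R\asymp w\log N$.

### 5.2 THE ROLES OF ATTRACTIVENESS AND THE TIME WEIGHT

**Proposition 6 (The model must be attractive).** *For every integer $N\ge3$ there are a Poisson law $P$ and a stable mixture $Q$ of two attractive laws with $w(P,Q)\ge0.03$ and $\mathcal R(P,Q)\le CN^{-1/2}\log N$.*

**Proposition 7 (Likelihood can select the wrong model).** *Let $P=\Pi_{\nu/2}$, and consider the attractive models*

$$Q^1=\Pi_{(1/2+N^{-1/3})\nu},\qquad Q^2=\tfrac12(\Pi_{\nu/2}+\Pi_\nu).$$

*Then $w(P,Q^1)=N^{-1/3}$ and $w(P,Q^2)=1/4$. For large $N$, the population likelihood, the clean pseudolikelihood, and DPSM with uniform time density on $[\varepsilon,T]$ all prefer $Q^2$. The risk $\mathcal R$ prefers $Q^1$.*

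### 5.3 COMPLETING A SPARSE SEED IN INDEPENDENT TILES

If generation starts from a thinned sample, the logarithm disappears.

**Theorem 8 (Seeded generation).** *Let $Q$ be attractive, let $K=\mathrm{KL}(P\|Q)<\infty$, and let $0<a\le1$. Thin a sample from $P$ with retention $a$. Complete this seed using the conditional law under $Q$ given its thinning, and call the resulting law $\widetilde P$. Then*

$$\mathcal W(P,\widetilde P)\le4\sqrt{\Lambda NK/a}+2K/a.$$

*In particular, let $\nu$ be homogeneous on a cube, and let $P$ have the form (5) with interaction range $\rho$. Partition the cube into tiles of side $R\ge2d\rho/a$. Complete the seed independently in each tile, ignoring interactions between tiles. Then*

$$w(P,\widetilde P)\le9\sqrt{\frac{d\rho}{aR}}.$$

This bound is uniform in the activity and the window size. It supports the division into global and local components used by Anonymous (2026): the seed carries the large-scale organization, and the remaining cells can be generated locally.

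### 5.4 GAUSSIAN CORRUPTION

**Theorem 9 (Totally positive laws).** *Let $Q$ be a law on $[0,1]^n$ whose density relative to a product measure satisfies (4), with coordinatewise maximum and minimum. Let $\gamma_\sigma=\mathcal N(0,\sigma^2I_n)$. For every law $P$ on $[0,1]^n$,*

$$\inf_{X\sim P,\,X'\sim Q}\mathbb E\|X-X'\|_1\le12\sqrt n\int_0^{\sqrt n}\sqrt{\mathrm{KL}(P*\gamma_\sigma\,\|\,Q*\gamma_\sigma)}\,\mathrm d\sigma.$$

This covers ferromagnetic Ising models on every graph, at every temperature and with arbitrary external fields.

## 6 DISCUSSION

For attractive models, the corruption path supplies a guarantee that the likelihood per cell does not: a small training error per cell forces the large-scale organization to be nearly correct. The guarantee relies on a specific choice, namely weighting noise level $t$ by $e^{2t}$ until that weight reaches $N$.

The results have three limits. They do not address the cost of computing or optimizing corrupted fields. For a network whose fields do not come from a single attractive law, Theorem 4 needs its error on generated trajectories. Finally, attractiveness excludes same-type hard cores and three mutually repelling types. Finding the widest class of models that satisfies Theorem 1 would extend the transport inequality, because that is the only place where attractiveness is used.

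## A CONCENTRATION AFTER CORRUPTION

### A.1 Four functions on configuration space

The theorem of Ahlswede & Daykin (1978) concerns nonnegative functions on a finite distributive lattice. It states that if

$$f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)\quad\text{for all }x,y,\tag{7}$$

then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. On a product of chains, the sums may be replaced by expectations under any product measure, since multiplying by product weights preserves (7).

**Lemma 10.** *Let $\xi$ be the union of an independent thinning of a fixed finite set and an independent Poisson process with finite diffuse intensity $\mu$. If nonnegative integrable functions on configurations satisfy (7), then*

$$\mathbb Ef_1(\xi)\,\mathbb Ef_2(\xi)\le\mathbb Ef_3(\xi)\,\mathbb Ef_4(\xi).$$

*Proof.* By truncation and monotone convergence, assume that $f_1,f_2$ are bounded. Realize the Poisson part as a $1/k$-thinning of $\Gamma_k\sim\Pi_{k\mu}$, and put $A_i=\mathbb E[f_i(\xi)\mid\Gamma_k]$. Given $\Gamma_k$, the law of $\xi$ is a product measure on subsets of a finite set. Thus $A_1A_2\le A_3A_4$, and Cauchy–Schwarz gives

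$$\mathbb E\sqrt{A_1A_2}\le\sqrt{\mathbb Ef_3\,\mathbb Ef_4}.$$

Two conditionally independent thinnings of $\Gamma_k$ have the form $U_0\cup U_1$ and $U_0\cup U_2$. Here $U_0,U_1,U_2$ are independent Poisson processes with intensities $\mu/k$, $(1-1/k)\mu$ and $(1-1/k)\mu$. The pair converges in total variation to two independent copies of $\Pi_\mu$. Hence $\mathbb EA_i^2\to(\mathbb Ef_i)^2$, so $A_i\to\mathbb Ef_i$ in $L^2$ for $i=1,2$. Let $k\to\infty$. □

### A.2 Proof of Theorem 1

**The posterior.** Suppose first that $X\sim\Pi_\nu$. The retained, removed and inserted points are then independent Poisson processes. Given $Y$, the configuration $X$ has the law of

$$\xi_Y=\mathrm{Thin}_{a/(a+b)}(Y)\cup U,\qquad U\sim\Pi_{(1-a)\nu}.$$

When $X$ has density $q$, Bayes' formula therefore gives

$$\mathbb E[g(X)\mid Y]=\frac{\mathbb E_\xi[g(\xi_Y)q(\xi_Y)]}{\mathbb E_\xi[q(\xi_Y)]}.\tag{8}$$

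**Reduction to the signed count.** Replacing $F$ by $-F$ if necessary, take $\theta\ge0$. By (3) and (4), the four functions

$$qe^{\theta F},\qquad qe^{-\theta F},\qquad qe^{\theta S},\qquad qe^{-\theta S}$$

satisfy (7). They are integrable because $q(X)\le\Lambda^{|X|}q(\emptyset)$. Lemma 10 and (8) give

$$\mathbb E[e^{\theta F}\mid Y]\,\mathbb E[e^{-\theta F}\mid Y]\le\mathbb E[e^{\theta S}\mid Y]\,\mathbb E[e^{-\theta S}\mid Y].$$

By Jensen's inequality, the left side is at least $\mathbb E[e^{\theta(F-\mathbb E[F\mid Y])}\mid Y]$. The right side is unchanged if a function $\widehat S(Y)$ is subtracted from $S=S(X)$. Taking expectations, then using Cauchy–Schwarz and Jensen, we obtain

$$\mathbb Ee^{\theta(F-\mathbb E[F\mid Y])}\le\Big(\mathbb Ee^{2\theta(S-\widehat S)}\;\mathbb Ee^{-2\theta(S-\widehat S)}\Big)^{1/2}.\tag{9}$$

**Estimating the count.** Take $\widehat S=(S(Y)-\mathbb ES(Z))/a$. With $I_u$ the retention indicators,

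$$a(\widehat S-S)=\sum_{u\in X}s(u)(I_u-a)+S(Z)-\mathbb ES(Z).$$

For $|x|\le1$, the bound $e^y\le1+y+y^2$ on $[-1,1]$ gives

$$\mathbb E\big[e^{xa(\widehat S-S)}\mid X\big]\le\big(1+x^2a(1-a)\big)^{|X|}e^{bNx^2}.$$

By (1), the expectation of this is at most $\exp\{x^2N(\Lambda a(1-a)+b)\}$. Substitute $x=\pm2\theta/a$ in (9). □

### A.3 Change of measure

We use the entropy inequality $\mathbb E_{\mathbb P}G\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^G$. Suppose that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$ and $\mathbb E_{\mathbb Q}e^{\theta G}\le e^{V\theta^2}$ for $0\le\theta\le\theta_0$. Then

$$\mathbb E_{\mathbb P}G\le\inf_{0<\theta\le\theta_0}(K/\theta+V\theta)\le2\sqrt{VK}+K/\theta_0.\tag{10}$$

## B FIELD ERROR AND TRANSPORT ERROR

### B.1 Chaining across noise levels

Let $v(t)=(1-a_t)/a_t^2$, which is increasing. Define $t_0=\varepsilon$ and $v(t_k)=2^kv(\varepsilon)$. Stop at the first index $L$ with $v(t_L)\ge N$, and abbreviate $v_k=v(t_k)$ and $\alpha_k=a_{t_k}$. Since $1/N\le v(\varepsilon)<N$, we have

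$$L+1\le C\log N,\qquad N\le v_L<2N,\qquad t_L\le T,\qquad \alpha_L\le\tfrac12.$$

The identity $v_{k+1}=2v_k$ also gives $\alpha_{k+1}\ge\alpha_k/\sqrt2$ and $1-\alpha_{k+1}\le2(1-\alpha_k)$.

**Proposition 11.** *Let $(X_t)$ be the corruption of an attractive law $Q$, and let $0\le j\le L$. Let $Y_j,\dots,Y_L$ be any random configurations. Write $K_k$ for the relative entropy of $(Y_k,\dots,Y_L)$ with respect to $(X_{t_k},\dots,X_{t_L})$. Then*

$$\mathcal W(\mathrm{Law}(Y_j),Q)\le CN(1-\alpha_j)+C\sum_{k=j}^L\Big(\sqrt{Nv_kK_k}+\frac{K_k}{\alpha_k}\Big).$$

*Proof.* Fix a bounded Lipschitz $F$, and let $g_k(y)=\mathbb E_Q[F(X_0)\mid X_{t_k}=y]$. Decompose

$$F(Y_j)-\mathbb E_QF=\big[F(Y_j)-g_j(Y_j)\big]+\sum_{k=j}^{L-1}\big[g_k(Y_k)-g_{k+1}(Y_{k+1})\big]+\big[g_L(Y_L)-\mathbb E_QF\big].$$

For each bracket we bound an exponential moment under the $Q$ path and then change measure.

**Middle terms.** By the Markov property,

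$$g_k(X_{t_k})-g_{k+1}(X_{t_{k+1}})=\mathbb E\big[F(X_0)-g_{k+1}(X_{t_{k+1}})\mid X_{t_k},X_{t_{k+1}}\big].$$

Jensen's inequality and Theorem 1 show that (10) applies with $V=8\Lambda Nv_{k+1}$ and $\theta_0=\alpha_{k+1}/2$. The expectation of this bracket is at most $C(\sqrt{Nv_kK_k}+K_k/\alpha_k)$.

**First term.** We have $F(X_{t_j})-g_j(X_{t_j})\le\mathbb E[\,|X_0\triangle X_{t_j}|\mid X_{t_j}]$. Counting removed and inserted points and using (1) gives

$$\mathbb Ee^{|X_0\triangle X_{t_j}|}\le\exp\{(e-1)(\Lambda+1)N(1-\alpha_j)\}.$$

By Jensen's inequality and the entropy inequality, the first bracket has expectation at most $K_j+4\Lambda N(1-\alpha_j)$.

**Last term.** Let $X,X'\sim Q$ be independent, and put $M=2\Lambda N$. Symmetrization and the moment comparison of Section 3.1 give, for $|\theta|\le1$,

$$\mathbb Ee^{\theta(F-\mathbb EF)}\le\mathbb E\cosh\big(\theta(|X|+|X'|)\big)\le e^{M(\cosh\theta-1)}\cosh(M\sinh\theta)\le e^{2M^2\theta^2}.$$

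The third expression is $\mathbb E\cosh(\theta J)$ for $J\sim\mathrm{Poisson}(M)$. By Jensen's inequality and (10), the last bracket has expectation at most $CN\sqrt{K_L}+K_L$. Since $N\le v_L$, summing the bounds and applying (2) proves the claim. □

*Proof of Theorem 4.* Apply Proposition 11 with $j=0$ to the configurations $Y_{t_k}$. Both $v_k$ and $1/\alpha_k$ are at most $2\omega(t_k)$, so each summand is at most $CN\sqrt\eta$. Also $N(1-\alpha_0)\le1$. □

### B.2 Relative entropy along the path

Let $P,Q$ be stable, and put $K(t)=\mathrm{KL}(P_t\|Q_t)$. The computation behind (8), with $b=1-a_t$, gives $p_t(Y)=\mathbb E_\xi\,p(\xi_Y)$. This is positive for $t>0$, because $p(\emptyset)>0$. Conditioning on whether an extra point $u$ is retained in $\xi_{Y\cup\{u\}}$ gives

$$1-a_t\le r^P_t,\ r^Q_t\le1-a_t+\Lambda a_t.\tag{11}$$

**Lemma 12.** *For $0<s<t$,*

$$\int_s^t\mathcal E_\tau\,\mathrm d\tau\le K(s)-K(t)\le\int_s^t\frac{2\mathcal E_\tau}{1-a_\tau}\,\mathrm d\tau,\tag{12}$$

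$$K(t)\le a_t\log\Big(1+\frac{\Lambda a_t}{1-a_t}\Big)\,\mathcal W(P,Q).\tag{13}$$

*Proof.* By (11), inserting one point changes $h=\log(p_t/q_t)$ by at most the logarithm in (13). Moreover,

$$K(t)\le K(t)+\mathrm{KL}(Q_t\|P_t)=\mathbb E_{P_t}h-\mathbb E_{Q_t}h.$$

Common thinning and common insertions give $\mathcal W(P_t,Q_t)\le a_t\mathcal W(P,Q)$. This proves (13).

For (12) we use the path calculation of Anonymous (2026, Appendices A.5–A.6). The two forward processes have the same transitions, so their laws on $[s,t]$ have relative entropy $K(s)$. In reverse, they start from $P_t$ and $Q_t$. They insert points with intensity $r_\tau\nu$ and remove each point at rate $1/r_\tau$, evaluated without that point. By (11), these fields are bounded above and below on $[s,t]$. The entropy formula for jump processes and the GNZ identity give

$$K(s)=K(t)+\int_s^t\mathbb E_{P_\tau}\int_E\Big[D(x\|y)+\log\frac yx-1+\frac xy\Big]\mathrm d\nu\,\mathrm d\tau,\qquad x=r^P_\tau,\quad y=r^Q_\tau.$$

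As functions of $x$, both $D(x\|y)$ and $\log(y/x)-1+x/y$ vanish at $y$ together with their first derivatives. Their second derivatives are $1/x$ and $1/x^2$. By (11), the second function therefore lies between $0$ and $D(x\|y)/(1-a_\tau)$. □

Splitting $[\varepsilon,T]$ at the integers and using the left side of (12) yields

$$N\mathcal R\le e^2\Big(K(\varepsilon)+\sum_{i=1}^{\lfloor T\rfloor}e^{2i}K(i)\Big).\tag{14}$$

### B.3 Proof of Theorem 2

**From entropy to transport.** Corrupt a sample from $P$, and let $Y_k$ be its state at time $t_k$. Then $K_k=K(t_k)$. Put $A_k=\sqrt{Nv_kK_k}$. We claim that

$$\mathcal W(P,Q)\le C+C\sum_{k=0}^LA_k.\tag{15}$$

Call $k$ *good* if $K_k\le N(1-\alpha_k)$. A good index satisfies $K_k/\alpha_k\le A_k$. Any other index satisfies $N(1-\alpha_k)\le A_k$.

If $L$ is not good, then $\mathcal W(P,Q)\le2\Lambda N\le4\Lambda A_L$, and (15) holds.

Otherwise, let $j$ be the least index such that $j,\dots,L$ are all good. If $j=0$, then $N(1-\alpha_j)\le1$. If $j>0$, then

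$$N(1-\alpha_j)\le2N(1-\alpha_{j-1})\le2A_{j-1}.$$

The corruption itself gives $\mathcal W(P,P_{t_j})\le(\Lambda+1)N(1-\alpha_j)$. The triangle inequality and Proposition 11 now prove (15).

**From field error to entropy.** We have $\sum_{k:t_k\le t}v_k\le2\min\{v(t),2N\}$. Also,

$$\frac{\min\{v(t),2N\}}{1-a_t}\le4\omega(t).$$

For $e^{2t}\le4N$, this follows from $v(t)/(1-a_t)=e^{2t}$. For $e^{2t}>4N$, it follows from $a_t<1/2$. By (13), $K(T)\le CN^{-3}$. The right side of (12) then gives

$$\sum_{k=0}^Lv_kK_k\le4NK(T)+16\int_\varepsilon^T\omega(t)\mathcal E_t\,\mathrm dt\le CN^{-2}+16N\mathcal R.$$

By Cauchy–Schwarz, $\sum_kA_k\le CN\sqrt{\mathcal R\log N}+C$. With (15), this proves the first inequality.

**The converse.** By (13), $K(\varepsilon)\le\log(1+\Lambda N)\,\mathcal W(P,Q)$, and $K(i)\le2\Lambda e^{-2i}\mathcal W(P,Q)$ for $i\ge1$. Substitution in (14) proves the second inequality. □

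### B.4 Proof of Corollary 3

Define

$$G_Q(X_0)=\frac1N\int_\varepsilon^T\omega(t)\,\mathbb E[\ell^Q_t(X_t)\mid X_0]\,\mathrm dt.$$

By (6), $\mathbb E_PG_Q-\mathcal R(P,Q)$ does not depend on $Q$.

Write $r=r^Q_t$ and condition on $X_0$. By the Mecke formula, the inserted points contribute $(1-a_t)\mathbb E\int\log r\,\mathrm d\nu$ to the sum in $\ell_t^Q$. The expected number of retained points is $a_t|X_0|$. Therefore

$$\big|\mathbb E[\ell^Q_t\mid X_0]\big|\le N\sup|r-1-\log r|+a_t(N+|X_0|)\sup|\log r|.$$

By (11), this is at most $Ca_t^2(N+|X_0|)$ for $t\ge1$. For $t\le1$, it is at most $C(1+\log(1/t))(N+|X_0|)$. Hence

$$|G_Q(X_0)|\le C(1+|X_0|/N)\log N.$$

By (1), $\mathbb Ee^{|X_0|/N}\le e^{2\Lambda}$.

Put $x=\log(2|\mathcal Q|/\delta)/m$. We may assume $x\le1$, since $w\le2\Lambda$. Apply Bernstein's inequality for subexponential variables and a union bound. With probability at least $1-\delta$, every empirical mean of $G_Q$ is within $C\sqrt x\log N$ of its expectation. On this event,

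$$\mathcal R(P,\widehat Q)\le\min_{Q\in\mathcal Q}\mathcal R(P,Q)+C\sqrt x\log N.$$

Apply both inequalities of Theorem 2. □

## C CONSTRUCTION OF THE EXAMPLES

All examples have one mark and $\Lambda=1$.

### C.1 Cox processes at high noise

The next lemma adapts a Gaussian moment comparison argument (Wu & Yang, 2020).

**Lemma 13.** *On a region of $\nu$-mass $n$, let $\phi,\phi'$ be random functions into $[0,1]$, each with finitely many realizations. Suppose $|\mathbb E\phi-\mathbb E\phi'|\le\delta$ pointwise. Corrupt the Cox laws with intensities $\phi\nu$ and $\phi'\nu$ to retention $a\le1/2$. If $\kappa=a^2n\le1$, the corrupted laws have relative entropy at most $C(\kappa\delta^2+\kappa^2)$.*

*Proof.* The corrupted laws are Cox with intensities $\lambda\nu$ and $\lambda'\nu$, where $\lambda=1-a+a\phi$ and $\lambda'=1-a+a\phi'$. Put $\bar\lambda=\exp(\mathbb E\log\lambda')$, and let $\mathsf L_\lambda=\mathrm d\Pi_{\lambda\nu}/\mathrm d\Pi_{\bar\lambda\nu}$.

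The variable $\log(\lambda'/\bar\lambda)$ is centered and bounded by $2a$, so $\mathbb E\lambda'-\bar\lambda\le4a^2$. Jensen's inequality gives, at every configuration,

$$\mathbb E\mathsf L_{\lambda'}\ge\exp\Big(-\int(\mathbb E\lambda'-\bar\lambda)\,\mathrm d\nu\Big)\ge e^{-4\kappa}.$$

Let $g=\lambda/\bar\lambda-1$ and $g'=\lambda'/\bar\lambda-1$, viewed in $L^2(\bar\lambda\nu)$. For any two realizations, $\int\mathsf L_\lambda\mathsf L_{\lambda'}\,\mathrm d\Pi_{\bar\lambda\nu}=e^{\langle g,g'\rangle}$. Bounding relative entropy by $\chi^2$ and expanding the exponential gives

$$\mathrm{KL}\le e^{4\kappa}\sum_{k\ge1}\frac{\|\mathbb Eg^{\otimes k}-\mathbb Eg'^{\otimes k}\|^2}{k!}.$$

The first term of the sum is at most $2\kappa\delta^2$. Since $\|g\|^2,\|g'\|^2\le2\kappa$, the remaining terms sum to at most $C\kappa^2$. □

### C.2 Nested compartments: proof of Theorem 5

**Construction.** For an integer $h\ge2$, set

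$$p=\frac1{100h},\qquad B=p^{-4},\qquad N=B^{h+1}.$$

Partition the window as a $B$-ary tree of depth $h$. A node at level $k$ has mass $n_k=B^{h+1-k}$.

Every internal node receives a label. Under $P$ all labels equal $1$. Under $Q$ they are independent and uniform on $\{0,1,2\}$.

Each node is on or off, and the root is off. Children of an on node are on. Children of an off node with label $z$ are on independently with probability $zp$. Given the union $A$ of the on leaves, the configuration is Poisson with intensity $\mathbf 1_A\nu$.

**Attractiveness.** Give an internal node the state "on" if it is on, and its label otherwise. Order these states by $0<1<2<\text{on}$. Leaves have the states $\text{off}<\text{on}$.

The probability that a child is on increases with its parent's state, and the label of an off child is independent of its parent. Thus each edge kernel is log-supermodular.

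An off leaf $V$ contributes the factor $e^{\nu(V)}\mathbf 1\{X\cap V=\emptyset\}$ to the density, and an on leaf contributes $1$. This factor is jointly log-supermodular in the leaf state and $X$, and it is nonincreasing in $X$. Summing over states with the four functions theorem proves (4) for both laws. Both densities are nonincreasing, hence stable.

**Small risk.** We show that

$$K(t)\le Cp^2a^2N,\qquad a=a_t.\tag{16}$$

Put $\kappa_k=a^2n_k$, so that $B^k=a^2N/\kappa_k$.

Suppose first that $\kappa_h>p^2$. Then $\kappa_{h-1}>p^{-2}$. The law $P$ is $Q$ conditioned on all labels being $1$, and there are at most $2B^{h-1}$ labels. Hence $K(t)\le2B^{h-1}\log3\le Cp^2a^2N$.

Otherwise, let $k$ be the least level with $\kappa_k\le p^2$. In this case $a\le1/2$. Let $Q'$ be $Q$ conditioned on all labels at levels at most $k-2$ being $1$. If $k\le1$, there is no conditioning. If $k\ge2$, then $\kappa_{k-2}>p^{-2}$, so at most $2B^{k-2}\le2p^2a^2N$ labels are fixed. In both cases,

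$$K(t)\le Cp^2a^2N+\mathrm{KL}(P_t\|Q'_t).$$

The on/off states through level $k-1$ have the same law under $P$ and $Q'$. Condition on these states and on the level $k-1$ labels of $Q'$; for $k=0$ there is nothing to condition on. The $B^k$ nodes at level $k$ then carry independent Cox processes under each law.

All deeper labels are independent with mean $1$. Thus the probability that a given location is on differs between the two laws by at most $p$. Joint convexity of relative entropy and Lemma 13 give

$$\mathrm{KL}(P_t\|Q'_t)\le CB^k(\kappa_kp^2+\kappa_k^2)\le Cp^2a^2N.$$

This proves (16). By (14), $\mathcal R\le Cp^2\log N$. Since $\log N=4(h+1)\log(100h)$, we have $p\log N\le C\log\log N$. The stated bound on $\mathcal R$ follows.

**Large transport distance.** Take any coupling of $X\sim P$ and $X'\sim Q$. Extend it to their latent trees using the conditional laws, and let $A,A'$ be the two on sets. Call a node *split* if its parent is off in both trees and it is on in exactly one. Split nodes are disjoint.

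Fix an internal node. It is on with probability at most $hp=0.01$ in each tree, and its $Q$-label is $0$ with probability $1/3$. By Chebyshev's inequality, the $P$-probability that it is off and has fewer than $Bp/2$ on children is at most $4p^3$. Thus, with probability at least $1/3-0.02-4p^3\ge0.3$, at least $Bp/2$ of its children are split. Summing over internal nodes, the expected mass of split nodes is at least

$$0.15\,hpN=0.0015N.$$

Call a node *crowded* in a tree if it is off and more than half of its mass lies in on leaves. A leaf is never crowded. Given that an internal node is off, and given its label, its on fraction is an average of $B$ independent $[0,1]$-valued variables. Their means are at most $2p+hp\le1/4$. By Chebyshev's inequality, the node is crowded with probability at most $4/B$. The expected total mass of crowded nodes in the two trees is at most $8hN/B$.

A split node that is crowded in neither tree has at least half of its mass in $A\triangle A'$. Therefore

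$$\mathbb E\,\nu(A\triangle A')\ge(0.00075-4h/B)N.$$

Each leaf count differs from its conditional mean by at most $\sqrt B$ in expectation. Summing over the $B^h$ leaves of both trees gives

$$\mathbb E|X\triangle X'|\ge(0.00075-4h/B-2p^2)N\ge N/2000.\qquad\square$$

### C.3 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Partition the window into $N$ regions of unit mass. Let $P=\Pi_{\nu/2}$. Under $P'$, each region independently has intensity $0$ or $\nu$ with equal probabilities. Both laws are attractive, the second by the argument of Appendix C.2. Set $Q=(P+P')/2$.

We always have $K(t)\le\log2$. For $a_t\le1/2$, convexity and Lemma 13 with $\delta=0$ give $K(t)\le CNa_t^4$. Thus $K(t)\le C\sqrt N\,a_t^2$ for all $t$, and (14) gives the bound on $\mathcal R$.

The number of occupied regions is Lipschitz, so

$$w(P,Q)\ge\tfrac12\big[(1-e^{-1/2})-\tfrac12(1-e^{-1})\big]>0.03.\qquad\square$$

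*Proof of Proposition 7.* Take $N\ge8$. Both model densities are nonincreasing log-convex functions of $|X|$, so both models are attractive. Superposition couplings give the stated values of $w$, and the statistic $|X|$ shows that they are optimal.

For $Q^1$, the relative entropy and the clean field error both equal $ND(\tfrac12\|\tfrac12+N^{-1/3})\ge cN^{1/3}$. Also $\mathcal E_t\ge ca_t^2N^{1/3}$, so $\int_\varepsilon^T\mathcal E_t\,\mathrm dt\ge cN^{1/3}$.

For $Q^2$, the relative entropy is at most $\log2$. By (12), so is $\int_\varepsilon^T\mathcal E_t\,\mathrm dt$. Let $\pi(X)$ be the posterior probability of the component $\Pi_\nu$. The clean field is $(1+\pi(X))/2$, so its error is at most $N\mathbb E_P\pi$. The expectation $\mathbb E_P\pi$ is bounded by the Hellinger affinity of the two components, which is $e^{-cN}$.

Thus all three criteria prefer $Q^2$. By Theorem 2, $\mathcal R(P,Q^1)\le CN^{-1/3}\log N$, whereas $\mathcal R(P,Q^2)\ge c/\log N$ for large $N$. □

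## D SEEDED GENERATION AND GAUSSIAN CORRUPTION

### D.1 Proof of Theorem 8

Let $Y=\mathrm{Thin}_a(X)$. For bounded Lipschitz $F$,

$$\mathbb E_PF-\mathbb E_{\widetilde P}F=\mathbb E_P\big[F(X)-\mathbb E_Q[F\mid Y]\big].$$

The joint laws of $(X,Y)$ under $P$ and $Q$ have relative entropy $K$. Theorem 1 with $b=0$ and (10) give the first bound.

For the second, define $Q$ by deleting from (5) all factors that join different tiles. This law is attractive with $\Lambda=1$. Its tiles are independent, and they remain so given $Y$.

Let $U$ be the set of points within distance $\rho$ of the boundary of their tile. Then $\nu(U)\le2d\rho N/R$. We have $\mathrm dP/\mathrm dQ=G/\mathbb E_QG$, where $G\le1$ is the product of the deleted factors. Moreover, $G=1$ whenever $X\cap U=\emptyset$. Since $q(X)\le q(X\setminus U)$,

$$1\le\mathbb E_{\Pi_\nu}q(X\setminus U)=e^{\nu(U)}\,Q(X\cap U=\emptyset).$$

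Hence $K\le-\log\mathbb E_QG\le\nu(U)$. With $x=2d\rho/(aR)\le1$, the first bound gives $w\le4\sqrt x+2x\le6\sqrt x$. □

### D.2 Proof of Theorem 9

Let $Y_\sigma=X+B_{\sigma^2}$, where $B$ is an independent standard Brownian motion in $\mathbb R^n$. Write $K(\sigma)$ for the relative entropy in the theorem. It is nonincreasing, and we may assume that the integral is finite. Fix $F$ that is 1-Lipschitz for the $\ell^1$ norm, and extend it to $\mathbb R^n$ by clipping coordinates.

The four functions inequality holds for product measures on $\mathbb R^n$ (Karlin & Rinott, 1980, Theorem 2.1). Conditioning on $Y_\sigma$ multiplies the density by a product function. Hence (9) holds with $S(x)=\sum_ix_i$ and $\widehat S=S(Y_\sigma)$. This gives

$$\mathbb E_Qe^{\theta(F-\mathbb E_Q[F\mid Y_\sigma])}\le e^{2\theta^2\sigma^2n}\qquad\text{for all }\theta.$$

Set $\sigma_k=2^{-k}\sqrt n$ and $g_k(y)=\mathbb E_Q[F(X)\mid Y_{\sigma_k}=y]$. As in Proposition 11, for $k\ge1$,

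$$\mathbb E_P\big[g_k(Y_{\sigma_k})-g_{k-1}(Y_{\sigma_{k-1}})\big]\le4\sqrt2\,\sigma_k\sqrt{nK(\sigma_k)}.$$

The range of $F$ has length at most $n$. Pinsker's inequality therefore gives

$$\mathbb E_Pg_0(Y_{\sigma_0})-\mathbb E_QF\le\sigma_0\sqrt{nK(\sigma_0)/2}.$$

Monotonicity of $K$ gives

$$\sigma_k\sqrt{K(\sigma_k)}\le2\int_{\sigma_k/2}^{\sigma_k}\sqrt{K(\sigma)}\,\mathrm d\sigma.\tag{17}$$

It remains to control the finest level. Given $X$, the variable $F(Y_\sigma)-F(X)$ has mean at most $\sigma n$ in absolute value. It is a $\sigma\sqrt n$-Lipschitz function of a standard Gaussian vector. Gaussian concentration under $Q$, conditional Jensen and (10) give

$$\mathbb E_P\big[F(X)-g_k(Y_{\sigma_k})\big]\le2\sigma_kn+\sigma_k\sqrt{2nK(\sigma_k)}.$$

By (17), the right side tends to zero. Summing over $k$ and using (17) yields

$$\mathbb E_PF-\mathbb E_QF\le8\sqrt{2n}\int_0^{\sqrt n}\sqrt{K(\sigma)}\,\mathrm d\sigma.$$

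Since $8\sqrt2<12$, Kantorovich–Rubinstein duality completes the proof. □
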